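\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newcommand{\e}{\mathbb{E}}
\newcommand{\giv}{\!\mid\!}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{proposition}{Proposition}

\title{\bf Quasi-Monte Carlo allocation with a misspecified rate:
a short proof of monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the allocation of randomized quasi-Monte Carlo points among the
components of a mixture when the convergence rate has to be guessed. Ho, Owen
and Pan proved that the inefficiency of the allocation grows monotonically as
the guess moves away from the true rate in either direction. We prove their
result in two lines from Jensen's inequality for powers, once the inefficiency
is written as a product of two moments. The proof also gives a quantitative
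bound. With the two moments exchanged, the same argument shows how optimistic
a guess can be while remaining at least as good as proportional allocation for
every mixture.
\end{abstract}

\section{Introduction}

We consider randomized quasi-Monte Carlo (RQMC) sampling from a mixture of $L$
distributions, called strata, with weights $\alpha_1,\dots,\alpha_L$. If
$n_\ell$ points in stratum $\ell$ give a variance proportional to
$n_\ell^{-\rho}$, then the allocation recommended by \citet{hop} is
$n_\ell\propto\alpha_\ell^{2/(\rho+1)}$. A user who does not know $\rho$
substitutes a guess $\gamma$, and this multiplies the variance by a factor
$I_0(\gamma\giv\rho)$.

Proposition~4 of \citet{hop} says that this factor is smallest at
$\gamma=\rho$ and is monotone on each side of $\rho$. That paper labels no
result as a theorem. We take this one to be its main theorem, because it is
their general result on the choice of allocation and it has their most
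substantial proof. We give a simpler proof of the whole statement, using none
of their propositions.

The idea is that moving $\gamma$ towards $\rho$ raises a certain random
variable to a power $t\in[0,1]$. By concavity, the new inefficiency is at most
the old one raised to the power $t$. Since an inefficiency is at least one, it
cannot have increased.

Section~\ref{sec:background} defines $I_0$ and derives the elementary
inequality that we need. Section~\ref{sec:choosing} writes $I_0$ in terms of
moments and states the monotonicity result, followed by a by-product on
optimistic guesses. Section~\ref{sec:discussion} compares the old and new
arguments. Both propositions are proved in the appendix.

We close this section with an account of earlier work. The only previous proof
of the monotonicity that we know is in Appendix~A.4 of \citet{hop}. It
differentiates $I_0$ and finds the sign of the derivative by pairing the terms
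of a double sum. We keep their change of variable, equation~\eqref{eq:x}
below, and replace everything that follows it.

For the Monte Carlo rate $\rho=1$, the problem belongs to survey sampling. The
optimal allocation is that of \citet{neyman}, and allocations proportional to
a power of stratum size are studied by \citet{bankier}. \citet{kish} expresses
the loss from a non-optimal allocation through a weighted mean times a
weighted mean of reciprocals. Our equation~\eqref{eq:moments} is the analogous
formula for general $\rho$.

The same quantity occurs in information theory. For $P_\ell\propto\alpha_\ell^2$
and $Q_\ell\propto n_\ell^{\rho+1}$, the number $\rho^{-1}\log I_0$ is the
divergence of order $1/(\rho+1)$ between $P$ and $Q$ that
\citet{sundaresan} uses for mismatched guessing; see equation~(54) of
\citet{bunte}. The known nonnegativity of that divergence, which their
Proposition~IV.1 obtains from H\"older's inequality, is the bound $I_0\ge1$.
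The moment inequalities that we use are classical \citep{hlp}. Only their
application to the comparison of two guesses is offered as new.

\section{Background}\label{sec:background}

Throughout, $L\ge2$, the weights $\alpha_\ell$ are positive, and the rates
$\rho$ and $\gamma$ are positive.

\subsection{Allocations and their inefficiency}

We work in the model of \citet{hop}. The estimates from different strata are
treated as uncorrelated, with a common variance constant, so that the variance
of the combined estimate is proportional to
$$
C_0=\sum_{\ell=1}^L\alpha_\ell^2n_\ell^{-\rho}.
$$
The $n_\ell$ are positive reals with a fixed sum $n$. Designing for the rate
$\gamma$ means taking $n_\ell\propto\alpha_\ell^{2/(\gamma+1)}$. The
inefficiency is the value of $C_0$ for this design divided by its value for
the design with $\gamma=\rho$, namely
\begin{equation}\label{eq:i0}
I_0(\gamma\giv\rho)=
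\frac{\Bigl(\sum_{\ell}\alpha_\ell^{2-2\rho/(\gamma+1)}\Bigr)
      \Bigl(\sum_{\ell}\alpha_\ell^{2/(\gamma+1)}\Bigr)^{\rho}}
     {\Bigl(\sum_{\ell}\alpha_\ell^{2/(\rho+1)}\Bigr)^{\rho+1}}.
\end{equation}
In particular $I_0(\rho\giv\rho)=1$. A common factor in the weights cancels
from~\eqref{eq:i0}, so we need not require them to sum to one.

\subsection{Jensen's inequality for powers}

If $Y$ is a positive random variable with finitely many values, then
\begin{align}
\e(Y^p)&\le\e(Y)^p\quad\text{for $0\le p\le1$, and}\label{eq:concave}\\
\e(Y^p)&\ge\e(Y)^p\quad\text{for $p<0$.}\label{eq:convex}
\end{align}
Indeed, on $y>0$ the function $y^p$ lies below its tangent line $1+p(y-1)$ in
the first case and above it in the second. Put $y=Y/\e(Y)$ and take
expectations.

\section{Choosing $\gamma$ when $\rho$ is unknown}\label{sec:choosing}

Fix $\rho$ and let $\theta=2/(\rho+1)$. Following \citet{hop}, we measure the
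error in a guess $\gamma$ by the error in its exponent,
\begin{equation}\label{eq:x}
x=x(\gamma)=\frac2{\gamma+1}-\theta.
\end{equation}
This is a decreasing function of $\gamma$ with $x(\rho)=0$.

Let $A$ be the weight of a random stratum, where stratum $\ell$ is chosen with
probability $\alpha_\ell^\theta/\sum_k\alpha_k^\theta$. Because
$2-\rho\theta=\theta$, the exponents of $\alpha_\ell$ in the numerator
of~\eqref{eq:i0} are $\theta-\rho x$ and $\theta+x$. Therefore~\eqref{eq:i0}
reads
\begin{equation}\label{eq:moments}
I_0(\gamma\giv\rho)=\e(A^{-\rho x})\,\e(A^{x})^\rho .
\end{equation}

\subsection{Monotonicity}

Here is the main result. Proposition~4 of \citet{hop} is the case where all
three rates are at least one and the weights sum to one.

\begin{proposition}\label{prop:mono}
Let $\alpha_1,\dots,\alpha_L>0$ and $\rho,\gamma_1,\gamma_2>0$. If
$\gamma_1\ge\gamma_2\ge\rho$ or $\gamma_1\le\gamma_2\le\rho$, then
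$$
I_0(\gamma_1\giv\rho)\ge I_0(\gamma_2\giv\rho)\ge I_0(\rho\giv\rho)=1.
$$
\end{proposition}
\begin{proof}
This is in Appendix~\ref{sec:proof:mono}.
\end{proof}

The proof also says how much a better guess gains. For $\gamma_1\ne\rho$ it
gives
\begin{equation}\label{eq:power}
I_0(\gamma_2\giv\rho)\le I_0(\gamma_1\giv\rho)^{x(\gamma_2)/x(\gamma_1)}.
\end{equation}
For instance, halving the error in the exponent reduces the inefficiency to
its square root or less.

\citet{hop} also consider the conservative criterion
$C_1=\sum_\ell\alpha_\ell n_\ell^{-\rho/2}$, with designs
$n_\ell\propto\alpha_\ell^{2/(\gamma+2)}$. Its inefficiency
$I_1(\gamma\giv\rho)$ is the square of the corresponding ratio of values of
$C_1$. That ratio is $I_0(\gamma/2\giv\rho/2)$ for the weights
$\alpha_\ell^{1/2}$, and so Proposition~\ref{prop:mono} holds for $I_1$ too.

\subsection{Optimistic guesses}

Proposition~\ref{prop:mono} does not compare guesses on opposite sides of
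$\rho$. Proposition~5 of \citet{hop} makes one such comparison,
$I_0(3\giv2)\le I_0(1\giv2)$, in which $\gamma=1$ is proportional allocation.
Our method extends this to every $\rho\ge1$, with a sharp threshold. The
extension plays no part in the proof of the main result.

\begin{proposition}\label{prop:optimism}
Let $\rho\ge1$ and $\gamma\ge1$. Then $I_0(\gamma\giv\rho)\le I_0(1\giv\rho)$
holds for all $L\ge2$ and all positive weights if and only if
$\gamma\le2\rho-1$.
\end{proposition}
\begin{proof}
This is in Appendix~\ref{sec:proof:optimism}.
\end{proof}

Thus, within the model, $\gamma=2$ is never worse than proportional allocation
when $\rho\ge3/2$, and $\gamma=3$ is never worse when $\rho\ge2$. For $\rho=2$
the proof gives the stronger bound $I_0(3\giv2)\le I_0(1\giv2)^{1/2}$.

\section{Discussion}\label{sec:discussion}

The earlier proof of Proposition~\ref{prop:mono} and ours share the
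substitution~\eqref{eq:x}. The earlier one then introduces two families of
sums with logarithmic weights, differentiates a product of them, expands the
derivative as a double sum, pairs the $(i,j)$ and $(j,i)$ terms, and determines
the sign of each pair according to the order of $\alpha_i$ and $\alpha_j$. None
of those steps is needed here. The difference comes from the denominator
of~\eqref{eq:i0}. It does not depend on $\gamma$, and the earlier proof drops
it. Keeping it turns both sums in the numerator into expectations, and then
two guesses can be compared directly, one factor at a time.

Like the result that they extend, our propositions concern the working
variance model with real-valued sample sizes. They do not address the rounding
of $n_\ell$ to integers or to powers of two. We have not revisited the separate
results of \citet{hop} on within-stratum discrepancy and on integer
allocations, including their minimax allocation.

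\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:mono}: a closer guess is no worse}
\label{sec:proof:mono}

\begin{proof}
For every $\gamma$, inequality~\eqref{eq:convex} gives
$\e(A^{-\rho x})\ge\e(A^x)^{-\rho}$, and so $I_0(\gamma\giv\rho)\ge1$
by~\eqref{eq:moments}.

Let $x_1=x(\gamma_1)$. Since $\gamma_2$ lies between $\rho$ and $\gamma_1$, we
have $x(\gamma_2)=tx_1$ for some $t\in[0,1]$. Applying~\eqref{eq:concave} to
each factor of~\eqref{eq:moments}, and then using $I_0(\gamma_1\giv\rho)\ge1$,
\begin{align*}
I_0(\gamma_2\giv\rho)
&=\e\bigl((A^{-\rho x_1})^t\bigr)\,\e\bigl((A^{x_1})^t\bigr)^\rho\\
&\le\e(A^{-\rho x_1})^t\,\e(A^{x_1})^{\rho t}
=I_0(\gamma_1\giv\rho)^t\le I_0(\gamma_1\giv\rho).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:optimism}: the threshold $2\rho-1$}
\label{sec:proof:optimism}

\begin{proof}
If $1\le\gamma\le\rho$, then $\gamma\le2\rho-1$ and the inequality holds by
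Proposition~\ref{prop:mono}. So let $\gamma>\rho$, and put $a=x(1)\ge0$ and
$b=-x(\gamma)>0$. From~\eqref{eq:x} and $(\rho+1)\theta=2$,
$$
\rho b-a=1-\frac{2\rho}{\gamma+1}.
$$
Hence $\gamma\le2\rho-1$ if and only if $\rho b\le a$.

Suppose that $\rho b\le a$. Then $a>0$, and $t=b/a$ satisfies
$0<t/\rho\le t\le\rho t\le1$. We apply~\eqref{eq:concave} as before, but match
each factor with the opposite one:
\begin{align*}
I_0(\gamma\giv\rho)
&=\e\bigl((A^{a})^{\rho t}\bigr)\,\e\bigl((A^{-\rho a})^{t/\rho}\bigr)^\rho\\
&\le\e(A^{a})^{\rho t}\,\e(A^{-\rho a})^{t}
=I_0(1\giv\rho)^t\le I_0(1\giv\rho).
\end{align*}

Suppose instead that $\rho b>a$. Fix $c>1$ so large that
$$
D=c^{\rho b}+\rho c^{-b}-c^{-\rho a}-\rho c^{a}>0.
$$
Take one weight equal to $c$ and the other $L-1$ equal to $1$, recalling that
normalizing them does not change $I_0$. Then $\e(A^p)=1+\varepsilon(c^p-1)$
for every real $p$, where $\varepsilon=c^\theta/(c^\theta+L-1)$. As
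$L\to\infty$ we have $\varepsilon\to0$, and~\eqref{eq:moments} gives
$$
I_0(\gamma\giv\rho)-I_0(1\giv\rho)=D\varepsilon+O(\varepsilon^2).
$$
This is positive for all large enough $L$.
\end{proof}

\end{document}
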